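\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{On a Conservation Law Behind Dominant Modes\\ in Linear Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-squares training moves some modes of a stable linear reservoir onto the stability boundary. Kaplan, Padoan, and Bizyaeva proved that, in the infinite-data limit, the number of these modes is the rank of the second-moment matrix of the reservoir state, and that all other modes decay, provided the untrained reservoir contracts the directions that the data leave unexcited. We give a simpler proof of this theorem under the same hypotheses. The adjoint of the trained reservoir conserves a mean power, and an adjoint solution decays exactly when its power is zero. This one observation both counts and locates the eigenvalues, with no change of basis, block decomposition, or matrix square root.
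\end{abstract}

\section{Introduction}

A recurrent network can sustain a forecast only if some of its modes persist after the input is removed. In Reservoir Computing (RC) \cite{Jaeger2001,Maass2002}, the network is stable by design, so these modes must be created by training, which fits a linear readout and feeds it back in place of the input. The main theorem of Kaplan, Padoan, and Bizyaeva \cite[Thm.~III.2]{KPB} says how many are created in a general linear reservoir. If the second-moment matrix of the driven state has rank $q$, and the untrained reservoir is contractive on its kernel, then exactly $q$ closed-loop eigenvalues are purely imaginary and the others are stable with a prescribed margin. The purpose of this note is to prove that theorem more simply.

The proof in \cite{KPB} splits the trained state matrix into blocks and studies the two diagonal blocks by separate arguments. We ask instead which solutions of the \emph{adjoint} system tend to zero. They turn out to be those that start in the kernel of the second-moment matrix, and this counts the stable eigenvalues with their multiplicities. The same reasoning excludes unstable eigenvalues. The $q$ dominant eigenvalues then need no analysis of their own, because they are the ones left over.

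Section~\ref{sec:background} fixes the notation and the model. Section~\ref{sec:main} gives the proof and compares it with earlier work. Section~\ref{sec:discussion} concludes.

\section{Background}\label{sec:background}

\subsection{Notation and Preliminaries}

We use $A^\top$, $A^*$, and $A^\dagger$ for the transpose, conjugate transpose, and Moore--Penrose inverse, and $\|\cdot\|$ for the Euclidean norm. The kernel $\ker A$ and image $\operatorname{Im}A$ are taken over $\mathbb{C}$. Eigenvalues are always counted with algebraic multiplicity, and those of $A$ and $A^\top$ are the same. If $C$ is real, symmetric, and positive semidefinite, then the conditions $w^*Cw=0$, $Cw=0$, and $C^\dagger w=0$ are equivalent, and $I-C^\dagger C$ projects onto $\ker C$. Time averages are written
\[
\avg{g}=\lim_{T\to\infty}\frac1T\int_0^T g(t)\,dt .
\]

The \emph{stable subspace} of a linear system $w'=Aw$ on $\mathbb{C}^n$ is the set of initial conditions whose solutions tend to zero. We use the following textbook fact \cite[Sec.~3.2]{Teschl}.
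\begin{itemize}
\item[(S)] \emph{The dimension of the stable subspace is the number of eigenvalues of $A$ with negative real part.}
\end{itemize}
Indeed, the component of $w(s)$ in the generalized eigenspace of $\mu$ is $e^{\mu s}$ times a vector polynomial in $s$. Unless it vanishes identically, it tends to zero exactly when $\re\mu<0$.

\subsection{Linear Reservoir Computing}\label{sec:RC}

The setting is that of \cite[Sec.~III]{KPB}, where the theorem is stated for zero bias. During training, a bounded measurable signal $u(t)\in\mathbb{R}^d$ drives the reservoir
\begin{equation}\label{eq:driven}
\dot r(t)=J_0\,r(t)+\Win u(t),\qquad t\ge0,
\end{equation}
with state $r(t)\in\mathbb{R}^n$, input matrix $\Win\in\mathbb{R}^{n\times d}$, and Hurwitz state matrix $J_0\in\mathbb{R}^{n\times n}$. In particular, $r$ is bounded. The second moments
\[
C_{rr}=\avg{rr^\top},\qquad C_{ur}=\avg{ur^\top}
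\]
are assumed to exist. The minimum-norm least-squares readout and the trained state matrix are
\begin{equation}\label{eq:trained}
\Wout=C_{ur}C_{rr}^\dagger,\qquad J_T=J_0+\Win\Wout .
\end{equation}

\subsection{Dominance}

\begin{definition}[Dominant eigenvalues]
An eigenvalue $\mu$ is dominant with rate $\lambda\ge0$ if $\re\mu>-\lambda$. The system $\dot x=Ax$ on $\mathbb{R}^n$ is strictly $p$-dominant with rate $\lambda$ if $p$ eigenvalues of $A$ are dominant and the other $n-p$ satisfy $\re\mu<-\lambda$.
\end{definition}

This spectral condition is equivalent to the usual definition by a linear matrix inequality \cite[Prop.~1]{FS}.

\section{Dominant Modes from the Adjoint System}\label{sec:main}

Each weight vector $w\in\mathbb{C}^n$ extracts a scalar signal $r(t)^\top w$ from the training trajectory. We call the mean square of this signal the \emph{power} of $w$,
\[
E(w)=\avg{|r^\top w|^2}=w^*C_{rr}w .
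\]
We let the weights evolve, in an auxiliary time $s$, under the adjoint of the trained reservoir,
\begin{equation}\label{eq:adjoint}
w'(s)=J_T^\top w(s).
\end{equation}
The first step is to check that this evolution preserves power. This is the second-moment identity of \cite[Lemma~III.1]{KPB}, read as a conservation law, and we prove it in full.

\begin{lemma}[Conservation of power]\label{lem:power}
In the setting of Section~\ref{sec:RC}, $E$ is constant along every solution of \eqref{eq:adjoint}.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|C_{ur}w\|^2\le E(w)\sup_t\|u(t)\|^2$. So $C_{ur}$ vanishes on $\ker C_{rr}$, which gives $\Wout C_{rr}=C_{ur}C_{rr}^\dagger C_{rr}=C_{ur}$. Hence
\[
J_TC_{rr}=J_0C_{rr}+\Win C_{ur}=\avg{\dot r r^\top}.
\]
Along \eqref{eq:adjoint} we therefore have
\[
E(w)'=w^*(J_TC_{rr}+C_{rr}J_T^\top)w
=w^*\big\langle\tfrac{d}{dt}(rr^\top)\big\rangle w=0,
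\]
since $rr^\top$ is bounded.
\end{proof}

\begin{assumption}\label{ass:contract}
There is $\lambda>0$ such that $x^\top J_0x<-\lambda\|x\|^2$ for all nonzero real $x\in\ker C_{rr}$.
\end{assumption}

This is \cite[Assumption~1]{KPB}, because $\ker C_{rr}=(\operatorname{Im}C_{rr})^\perp$ and $x^\top J_0x$ depends only on the symmetric part of $J_0$. Applied to real and imaginary parts, it gives $\re(w^*J_0w)<-\lambda\|w\|^2$ for all nonzero complex $w\in\ker C_{rr}$.

\begin{theorem}[Dominant modes of a trained reservoir \cite{KPB}]\label{thm:main}
In the setting of Section~\ref{sec:RC}, suppose that Assumption~\ref{ass:contract} holds, and put $q=\operatorname{rank}C_{rr}$. Then exactly $q$ eigenvalues of $J_T$ satisfy $\re\mu=0$, and the other $n-q$ satisfy $\re\mu<-\lambda$. In particular, the trained reservoir is strictly $q$-dominant with rate $\lambda$.
\end{theorem}

\begin{proof}
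Let $w$ be a nonzero solution of \eqref{eq:adjoint}. Its power is constant by Lemma~\ref{lem:power}. If the power is positive, $w$ cannot tend to zero. If the power is zero, $w$ stays in $\ker C_{rr}$, where $\Wout w=C_{ur}C_{rr}^\dagger w=0$. In that case
\begin{equation}\label{eq:decay}
\tfrac12\big(\|w\|^2\big)'=\re(w^*J_Tw)=\re(w^*J_0w)<-\lambda\|w\|^2,
\end{equation}
so $w$ tends to zero. The stable subspace of \eqref{eq:adjoint} is thus $\ker C_{rr}$, and by (S) exactly $n-q$ eigenvalues have negative real part.

Now let $\mu$ be any eigenvalue with $\re\mu\neq0$, and take the solution $w=e^{\mu s}z$ given by an eigenvector $z$ of $J_T^\top$. Its power $e^{2s\re\mu}E(z)$ is constant, hence zero, and \eqref{eq:decay} reads $\re\mu<-\lambda$. So the eigenvalues off the imaginary axis are precisely the $n-q$ just counted, and the remaining $q$ lie on it.
\end{proof}

The proof of the theorem is now complete. The adjoint system also recovers the invariant subspace that \cite{KPB} associates with the training data.

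\begin{corollary}[The dominant subspace]
Under the hypotheses of Theorem~\ref{thm:main}, $\operatorname{Im}C_{rr}$ is the sum of the generalized eigenspaces of the dominant eigenvalues of $J_T$. In particular, it is invariant under $J_T$.
\end{corollary}

\begin{proof}
Let $x$ lie in this sum and let $z\in\ker C_{rr}$. For every $s$,
\[
z^*x=\big(e^{sJ_T^\top}z\big)^*\big(e^{-sJ_T}x\big).
\]
As $s\to\infty$, the first factor decays exponentially by \eqref{eq:decay}. The second grows at most polynomially, since the dominant eigenvalues are imaginary. Thus $z^*x=0$, and the sum is contained in $(\ker C_{rr})^\perp=\operatorname{Im}C_{rr}$. Both spaces have dimension $q$.
\end{proof}

Boundedness of the signals is a standing hypothesis of \cite{KPB}, used in the proof of the lemma there and recorded after the theorem. We have made it explicit because it cannot be dropped.

\textit{Example (unbounded input).}
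Let $n=d=2$, $\Win=I$, and $u=\dot r-J_0r$, where
\[
J_0=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad
r(t)=\begin{pmatrix}\cos (t^2)\\ (1+t)^{-1}\sin (t^2)\end{pmatrix}.
\]
From $\avg{\cos^2(t^2)}=\frac12$ we get $C_{rr}=\operatorname{diag}(\frac12,0)$ and $\avg{\dot r_2r_1}=1$. Since $r$ is bounded, integration by parts gives the other entries of $\avg{\dot rr^\top}$, and
\[
C_{ur}=\begin{pmatrix}\frac12&-1\\1&0\end{pmatrix},\qquad
J_T=\begin{pmatrix}0&1\\2&-1\end{pmatrix}.
\]
Assumption~\ref{ass:contract} holds with $\lambda=\frac12$, but $J_T$ has the eigenvalue $1$.

The closest earlier work is \cite{KPB}, which contains the only previous proof of Theorem~\ref{thm:main} that we know. The statement is due to its authors. So are the two ideas in Lemma~\ref{lem:power}, namely the use of Cauchy--Schwarz and the averaging of $\frac{d}{dt}(rr^\top)$, and the observation that $\Wout$ vanishes on $\ker C_{rr}$. What we replace is the passage from these facts to the spectrum, which is the larger part of their argument. They show that $\operatorname{Im}C_{rr}$ is invariant, set aside the case $q=0$, and bring $J_T$ and $C_{rr}$ to block form in an adapted orthonormal basis. They then conjugate one diagonal block to a skew-symmetric matrix, using the square root of the restricted second moment, and bound the spectrum of the other through a Rayleigh quotient. Here, the distinction between zero and positive power takes the place of these constructions. Fact (S) accounts for multiplicities, and the cases $q=0$ and $q=n$ need no separate treatment.

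Other results on the closed-loop spectrum concern special inputs. Sinusoidal targets are studied in \cite{Susman}. For finite sums of sinusoids and an exact readout, Saqib and Padoan \cite[Prop.~3, Rem.~1]{SP} show that the closed loop contains the spectrum of the signal generator, and they describe the other eigenvalues through a block triangular form. Theorem~\ref{thm:main} requires neither a signal generator nor an exact fit.

Locating eigenvalues by following a quadratic form along a linear flow is a classical idea that goes back to Lyapunov. Its algebraic counterparts are the inertia theorems \cite{OS}, whose semidefinite case was studied by Carlson and Schneider \cite{CS}. Cain \cite{Cain} expresses inertia through the space of decaying orbits, as we do. Our argument follows this tradition but invokes none of these theorems.

\section{Discussion}\label{sec:discussion}

We obtained the dominant subspace theorem of \cite{KPB} by identifying the stable subspace of the adjoint trained reservoir with the set of weights that carry no power during training. Each hypothesis has a visible role. Least-squares fitting to bounded data makes power a conserved quantity. The minimum-norm choice of readout switches the feedback off at zero power. There the untrained reservoir alone governs the norm, and Assumption~\ref{ass:contract} makes it decay. The finite-data formulas for diagonal reservoirs in \cite[Sec.~IV]{KPB} are proved independently of this theorem, and we have not revisited them.

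\end{document}
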